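# Extending Quasar-convex Minimization to Unknown Analytic Flows: Polylogarithmic Complexity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is quasar-convex when its optimality gap decays exponentially along the straight-line flow towards a minimizer. We replace this flow by the flow of an unknown vector field, for functions whose domain lies in a given cube of $\mathbb R^n$. We prove the following. (i) Suppose the field is analytic with known bounds, and we are given the decay rate, a lower bound on the function, and an upper bound on some ball. Then a randomized algorithm finds an $\varepsilon$-minimizer from $(\ln \varepsilon^{-1})^{\mathcal O(n)}$ function values. The function may be discontinuous and may take the value $+\infty$. (ii) If only finitely many derivatives of the field are bounded, order $\varepsilon^{-1}$ values are necessary, even in the plane. (iii) For lower semicontinuous functions and $C^1$ fields, the proximal point algorithm keeps its $\mathcal O(\varepsilon^{-1})$ iteration bound.

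## 1 Introduction

Let $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ have a finite infimum $h^*$, and consider the problem of finding $x$ such that
$$h(x)-h^*\le\varepsilon. \tag{1}$$
For lower semicontinuous (lsc) quasar-convex functions [8, 9], de Brito, Lara and Liu [5] showed that the proximal point algorithm (PPA)
$$x^{k+1}\in\operatorname{argmin}_x\Big(h(x)+\frac1{2\beta_k}\|x-x^k\|^2\Big) \tag{2}$$
solves (1) in $\mathcal O(\varepsilon^{-1})$ iterations, and in $\mathcal O(\ln\varepsilon^{-1})$ iterations in the strongly quasar-convex case. No smoothness is needed. The underlying geometric fact is that $h-h^*$ decays exponentially along the solutions of $\dot x=\bar x-x$, where $\bar x$ is a minimizer.

Each step (2), however, is a global nonconvex problem, and no bounded number of function values suffices to solve it (Remark 7). Later work treats high-order and inexact proximal steps [1, 10], and zeroth-order methods based on randomized gradient estimates [6]. The closest result to ours is due to Lee and Valiant [11]. They minimize any measurable star-convex function that is bounded on a large ball, with a number of evaluations polynomial in $n$ and $\ln\varepsilon^{-1}$. All these results require the descent paths to be straight. Functions that are convex in unknown coordinates are studied in [7], using subgradients and weak convexity or smoothness.

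This paper shows that, in each fixed dimension, straight paths are not needed for polylogarithmic complexity. It is enough that *some* analytic flow decreases the gap exponentially, and the algorithm need not know that flow. There are three reasons to study this condition.

First, quasar-convexity is destroyed by a nonlinear change of variables, whereas the new condition survives every analytic one.

Second, it admits narrow curved valleys. It covers weighted homogeneous functions with unknown weights, and geodesically convex functions for an unknown analytic Hadamard metric.

Third, the regularity is placed on the flow alone. The function can vary arbitrarily from one trajectory to the next, so its derivatives and finite differences are of no direct use.

**Our Contribution.** The main result is Theorem 15. Let $h\ge0$ be a Borel function with domain in $[-1,1]^n$, bounded by $B$ on a known ball of radius $r$. Suppose its gap decays at rate $\kappa$ along an unknown field with a known bound on a known complex neighbourhood of the cube. Then (1) can be solved with probability $2/3$ from
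$$C\Big(2+\frac1\kappa\ln\frac{2eB}{\varepsilon}+\ln\frac1r\Big)^{cn}$$
function values. Here $c$ is absolute, and $C$ depends only on $n$ and the analytic bounds. We know of no earlier polylogarithmic bound for discontinuous functions with unknown curved descent paths, even for $n=2$. We also prove that analyticity cannot be replaced by any finite order of smoothness (Theorem 16), and we extend the function-value rates of [5] (Proposition 6).

We count function evaluations only. Our exponent grows with $n$, so [11] remains stronger for bounded star-convex functions in high dimension.

The algorithm runs the ellipsoid method in a space of vector fields. Ellipsoid methods over spaces of deviations appear in equilibrium computation [13, 15], and cuts from averaged function values appear in [11]. The new difficulty is that we must average over thin curved cells that follow an unknown valley. We build these cells from flow coordinates, choosing a largest Jacobian minor in the spirit of Nagel, Stein and Wainger [12]. The key estimate says that each change of coordinates either advances time by a fixed amount or multiplies a bounded quantity, the flux, by a large factor.

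Section 2 fixes the definitions. Section 3 gives examples and discusses PPA. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries and Basic Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for its open balls, and $|\cdot|$ for the maximum norm, also on complex spaces. Put $Q=[-1,1]^n$. For $\mu\in\,]0,1]$, let
$$U_\mu=\{z\in\mathbb C^n:\ |z-x|<\mu\text{ for some }x\in Q\}.$$
A holomorphic map is *real* if it sends real points to real points. Let $\mathcal A(\mu,M)$ be the set of real holomorphic $v:U_\mu\to\mathbb C^n$ with $|v|\le M$. Every field that is real-analytic near $Q$ belongs to some $\mathcal A(\mu,M)$. The flow of $v$ is denoted by $\varphi_v^t$.

Recall that $h$ is $\kappa$-quasar-convex with respect to a minimizer $\bar x$, where $\kappa\in\,]0,1]$, if
$$h(\lambda\bar x+(1-\lambda)x)-h^*\le(1-\kappa\lambda)(h(x)-h^*),\qquad\forall\,x\in\operatorname{dom}h,\ \lambda\in[0,1]. \tag{3}$$

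**Definition 1.** Let $\operatorname{dom}h\subset Q$, and let $v$ be a $C^1$ vector field near $Q$. We say that $h$ is *$\kappa$-quasar-convex along $v$* if, for all $x\in\operatorname{dom}h$ and $t\ge0$, the point $\varphi_v^t(x)$ is defined and
$$h(\varphi_v^t(x))-h^*\le e^{-\kappa t}(h(x)-h^*). \tag{4}$$

Property (4) is preserved when $h$ is set to $+\infty$ outside a nonempty sublevel set. Functions with a bounded sublevel set therefore fit the definition after rescaling.

An algorithm may evaluate $h$ exactly at adaptively and randomly chosen points. Its cost is the number of evaluations.

Besides the Cauchy estimates and Hoeffding's inequality, we use two classical facts.

**(F1)** (Markov and Bernstein inequalities; see [4].) Let $p$ be a real polynomial of degree at most $D$ with $|p|\le1$ on $[-1,1]$. Then $|p'|\le D^2$ on $[-1,1]$. Moreover, $|p(z)|\le e^{3D\sqrt\eta}$ for every $z\in\mathbb C$ within distance $\eta\le1$ of $[-1,1]$.

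**(F2)** (Shallow cuts; see [3].) Let $E\subset\mathbb R^d$, $d\ge2$, be an ellipsoid with centre $c_E$. Let $H$ be a closed half-space whose boundary meets $c_E+(E-c_E)/(2d)$. Then $E\cap H$ lies in an explicit ellipsoid of volume at most $e^{-1/(8(d+1))}\operatorname{vol}E$. Replacing $E$ by that ellipsoid is called *cutting $E$ with $H$*.

## 3 Quasar-Convexity Along a Flow

### 3.1 Properties and Examples

**Proposition 2.** *Let $\bar x$ be a minimizer of $h$. Then (3) holds if and only if (4) holds for $v(x)=\bar x-x$.*

*Proof.* Here $\varphi_v^t(x)=\lambda\bar x+(1-\lambda)x$ with $1-\lambda=e^{-t}$. Since $(1-\lambda)^\kappa\le1-\kappa\lambda$, (4) implies (3). Conversely, apply (3) $j$ times with $\lambda=1-e^{-t/j}$, and let $j\to\infty$. ∎

**Example 3 (Hidden coordinates).** Let $\Psi$ be a real-analytic diffeomorphism defined near $Q$. Let $g$ be $\kappa$-quasar-convex with respect to $\bar y$, with $\operatorname{dom}g\subset\Psi(Q)$. Then $g\circ\Psi$, extended by $+\infty$, satisfies (4) for the analytic field $v=(D\Psi)^{-1}(\bar y-\Psi)$. This covers the Rosenbrock function on a sublevel set. It also covers analytic deformations of the $\ell_p$, CES and Leontief examples of [5], restricted to bounded convex sets containing $0$.

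**Example 4 (Weighted homogeneous functions).** Homogeneous functions minimized at the origin are quasar-convex [5], but weighted homogeneous ones need not be. On $Q\subset\mathbb R^2$, let
$$h(x)=|x_2-x_1^2|^{1/2}+\tfrac12|x_1|.$$
The only minimizer is $0$, and $h(\frac12,\frac12)>h(1,1)$, so (3) fails for every $\kappa$. Yet (4) holds with $\kappa=1$ and $v=(-x_1,-2x_2)$. It still holds after multiplying $h$ by any positive Borel function that is constant on the trajectories of $v$.

**Example 5 (Unknown metrics).** Give $\mathbb R^n$ a complete real-analytic Riemannian metric of nonpositive curvature. A geodesically convex $h$ with minimizer $\bar x$ and domain in $Q$ satisfies (4) with $\kappa=1$ and the analytic field $v(x)=\exp_x^{-1}(\bar x)$.

### 3.2 On the Proximity Operator

The key proximal inequality of [5] carries over. The rates then follow by the usual Łojasiewicz-type argument [2].

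**Proposition 6.** *Let $h$ be lsc and $\kappa$-quasar-convex along $v$, with $\|v\|\le M$ on $Q$. Let $\{x^k\}$ follow (2), with $x^0\in\operatorname{dom}h$ and $\beta_k\ge\beta>0$. Then $\Delta_k=h(x^k)-h^*$ satisfies*
$$\Delta_k\le\frac1k\Big(\Delta_0+\frac{2M^2}{\kappa^2\beta}\Big),\qquad k\ge1.$$
*If also $\gamma\|v\|^2\le h-h^*$ on $Q$ for some $\gamma>0$, then $\Delta_{k+1}\le\Delta_k/(1+\kappa^2\beta\gamma/2)$.*

*Proof.* The iterates exist by compactness. Compare $x^{k+1}$ with $\varphi_v^t(x^{k+1})$ in (2), divide by $t$, and let $t\downarrow0$. This gives
$$\kappa\beta_k\Delta_{k+1}\le\langle x^{k+1}-x^k,v(x^{k+1})\rangle.$$
Hence, if $\Delta_{k+1}>0$, comparison with $x^k$ yields
$$\Delta_k-\Delta_{k+1}\ge\frac{\|x^{k+1}-x^k\|^2}{2\beta_k}\ge\frac{\kappa^2\beta\,\Delta_{k+1}^2}{2\|v(x^{k+1})\|^2}.$$
The second claim follows. With $a=\kappa^2\beta/(2M^2)$ we also obtain $\Delta_{k+1}^{-1}-\Delta_k^{-1}\ge a/(1+a\Delta_0)$, and summing proves the first. ∎

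**Remark 7.** These rates give no bound on function evaluations. On $Q\subset\mathbb R^2$, let $h(x)=\|x\|/2$ on a closed sector of opening $\eta$ with vertex $0$, and $h(x)=2\|x\|$ elsewhere. Choose the direction of the sector uniformly in $[-\pi/6,\pi/6]$. This function is lsc and star-convex.

For $x^k=(1,0)$ and $\beta_k=1$, the objective in (2) is at least $1/2$ outside the sector, while its minimum is below $0.44$. Solving (2) within $1/20$ therefore means finding the sector. This takes order $\eta^{-1}$ evaluations, and $\eta$ is arbitrary.

## 4 The Tracking Algorithm

We first solve a geometric problem in dimension $\nu=n+1$. The last coordinate of $\mathbb R^\nu$ is called the *clock*. Each field $w$ on $\mathbb R^n$ acts on $\mathbb R^\nu$ as $(w,1)$, and we keep the same letter for it.

**Tracking problem.** We can test membership in a Borel set $\mathcal G\subset Q\times\mathbb R$, which contains a known set $\mathbb B(x^0,r)\times[-r,r]$ with $0<r\le1$. For an unknown $v\in\mathcal A(\mu,M)$,
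$$\varphi_v^t(\mathcal G)\subset\mathcal G,\qquad\forall\,t\ge0. \tag{5}$$
Given $T>0$, find a point of $\mathcal G$ whose clock is at least $T$.

Throughout this section, $C$ denotes constants depending only on $n,\mu,M$. We fix
$$L\ge2+T+\ln(1/r),\qquad N=\lceil L^2\rceil,$$
and assume that $L$ exceeds a sufficiently large constant of the same kind. We write $\mathbb D(s)=\{z\in\mathbb C^\nu:|z|<s\}$. The random vector $Z\in[-1,1]^\nu$ has the $C^2$ density $\omega(z)\propto\prod_j(1-z_j^2)_+^3$.

### 4.1 Auxiliary Lemmas

The first lemma replaces $\mathcal A(\mu,M)$ by a finite-dimensional space.

**Lemma 8.** *There are constants $\mu'\in\,]0,\mu]$ and $R\ge1$, depending only on $n,\mu,M$, and a Euclidean space $V$ of real polynomial fields, of dimension $2\le d\le(CN)^n$, such that:*

*(a) $\sup_{U_{\mu'}}|w|\le\|w\|_V$ for all $w\in V$;*

*(b) for each $v\in\mathcal A(\mu,M)$ there is $w^\circ\in V$ with $\|w^\circ\|_V\le R-1$ and $\sup_{U_{\mu'}}|v-w^\circ|\le e^{-3N}$.*

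*Proof.* Let $\gamma=(1+\mu/2)^{1/3}$. The product of the closed Bernstein ellipses of parameter $\gamma^3$ lies in $U_\mu$. Apply the Chebyshev coefficient bound [14, Theorem 8.1] in each variable. It gives
$$v=\sum_{\alpha\in\mathbb N_0^n}c_\alpha\gamma^{-2|\alpha|_1}T_\alpha,\qquad|c_\alpha|\le2^nM\gamma^{-|\alpha|_1},$$
where $T_\alpha$ are the tensor Chebyshev polynomials.

The product of the ellipses of parameter $\gamma$ contains some $U_{\mu'}$, and there $|T_\alpha|\le\gamma^{|\alpha|_1}$. By Cauchy–Schwarz, any series of the above form is bounded on $U_{\mu'}$ by $C(\sum_\alpha\|c_\alpha\|^2)^{1/2}$. Take this expression as the norm. Let $V$ consist of the sums with all $\alpha_j\le C'N$, for a large constant $C'$, and let $w^\circ$ be the truncation of $v$. ∎

The remaining parameters are
$$\tau=\frac{\mu'}{8R},\quad\rho=N^{-12},\quad P=\rho^{-\nu},\quad\Lambda=d^2\rho^{-\nu-2},\quad\delta=(N^2d\Lambda)^{-2},\quad\xi=\frac{\delta}{N^4d^2}. \tag{6}$$

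The second lemma linearizes the probability of an arbitrary set.

**Lemma 9.** *Let $X\subset\mathbb R^\nu$ be Borel. For real holomorphic $H:\mathbb D(2)\to\mathbb C^\nu$, put $\mathcal L(H)=-\int_X\operatorname{div}(\omega H)$ and $\eta=\sup|H|$. Then $|\mathcal L(H)|\le C\eta$. If $\eta\le1/C$, then*
$$\big|\mathbb P(Z+H(Z)\in X)-\mathbb P(Z\in X)-\mathcal L(H)\big|\le C\eta^2.$$

*Proof.* Write $H=\eta H_1$. By Cauchy's estimates, the derivatives of $H_1$ of order at most three are bounded by $C$ on $[-\frac32,\frac32]^\nu$. This proves the first claim.

For $|\lambda|\le1/C$, the map $\Psi_\lambda=\mathrm{id}+\lambda H_1$ is a diffeomorphism of $]-\frac32,\frac32[^\nu$ onto a set containing $[-\frac54,\frac54]^\nu$. The density of $\Psi_\lambda(Z)$ is supported in the latter cube and equals $\omega_\lambda=(\omega/\det D\Psi_\lambda)\circ\Psi_\lambda^{-1}$. Since $\omega\in C^2$, we have $|\partial_\lambda^2\omega_\lambda|\le C$. Also $\partial_\lambda\omega_\lambda|_{\lambda=0}=-\operatorname{div}(\omega H_1)$. Apply Taylor's formula at $\lambda=\eta$ and integrate over $X$. ∎

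The third lemma shows that values at a random real point control values in a complex neighbourhood.

**Lemma 10.** *Let $\mathcal P$ be a family of at most $e^N$ real holomorphic functions on $\mathbb D(3)\times\{|t|<3\tau\}$, each bounded by $e^N$. Suppose that $m=\max_{p\in\mathcal P}|p|\ge1$ everywhere. For $I=[s/2,s]$ with $0<s\le\tau$, put $m_I(a)=\max_{t\in I}m(a,t)$. Then all $a\in[-1,1]^\nu$ outside a set of measure at most $CN^{-5}$ satisfy*
$$m(b,t)\le C_0\,m_I(a)\quad\text{whenever}\quad|b-a|\le N^{-11},\quad\operatorname{dist}(t,I)\le sN^{-2}. \tag{7}$$
*Here $b$ and $t$ are complex, and $C_0$ depends only on $n$.*

*Proof.* Truncate each Taylor series at degree $CN$ in each variable. This gives real polynomials $\tilde p$ with $|p-\tilde p|\le1$ on $\mathbb D(2)\times\{|t|<2\tau\}$. The polynomial $q=1+\sum_{p\in\mathcal P}\tilde p^{\,2N}$ is positive at real points and has degree at most $D=CN^2$ in each variable.

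Put $\eta=N^{-9}$. Let $q_0(a)$ be the mean of $q(a,\cdot)$ over $I$. For $j=1,\dots,\nu$, let $q_j(a)$ be the mean of $q_{j-1}(a+ue_j)$ over $u\in[-\eta,\eta]$.

On a real line parallel to $e_j$, the polynomial $q_{j-1}$ has at most $D$ complex roots. If $a_j$ is at distance at least $D\eta$ from all of them, factorization gives
$$q_j(a)\le(1+1/D)^Dq_{j-1}(a)\le e\,q_{j-1}(a).$$
The excluded part of each line has length at most $2D^2\eta$. By Fubini's theorem, outside a set of measure $CN^{-5}$ we have
$$q_\nu(a)\le e^\nu q_0(a)\le2e^{\nu+N}(2m_I(a))^{2N}.$$

Now $q_\nu(a)$ is the mean of $q$ over the box $\Pi=(a+[-\eta,\eta]^\nu)\times I$. By (F1), $q\ge\frac12\max_\Pi q$ on a sub-box of relative side $1/(CD^2)$. Hence $\max_\Pi q\le(CD^2)^{\nu+1}q_\nu(a)$. Taking $2N$-th roots gives $|\tilde p|\le Cm_I(a)$ on $\Pi$ for every $p$.

Finally, apply the second inequality of (F1) in each variable, with degree $CN$ and relative distance at most $4N^{-2}$. This costs a constant factor. Since $|p-\tilde p|\le1\le m_I(a)$, (7) follows. ∎

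### 4.2 Cells and the Algorithm

The algorithm maintains an ellipsoid $E\subset V$ with centre $c_E$ and semi-axis vectors $f_1,\dots,f_d$. Its *trial fields* form the affine basis
$$\Theta=\{c_E\}\cup\{c_E+f_j/(2d):1\le j\le d\}.$$
In the following construction we assume that all of them have norm at most $R$.

A *cell* is a real holomorphic map $\chi:\mathbb D(4)\to U_{\mu'}\times\mathbb C$ whose derivative is everywhere invertible. A field $u$ is expressed in the coordinates of the cell as $u^\chi=(D\chi)^{-1}(u\circ\chi)$. Define
$$F(\chi)=\mathbb P(\chi(Z)\in\mathcal G),\qquad J_\chi=|\det D\chi(0)|,\qquad S_\chi=\max_{w\in\Theta}|w^\chi(0)|.$$
Thus $J_\chi$ measures volume and $S_\chi$ is the largest speed of a trial field. We call $J_\chi S_\chi$ the *flux*. The cell is *regular* if, on $\mathbb D(4)$,
$$|\chi-\chi(0)|\le N^{-11},\qquad\tfrac12J_\chi\le|\det D\chi|\le2J_\chi,\qquad|w^\chi-w^\chi(0)|\le\tfrac12S_\chi\quad\forall\,w\in\Theta. \tag{8}$$

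Let $\chi$ be a regular cell such that $\chi([-1,1]^\nu)$ meets $Q\times\mathbb R$. The entries of $D\chi(0)$ are at most $N^{-11}$ in modulus. The clock row of $D\chi\,w^\chi=w\circ\chi$ and Cramer's rule give, respectively,
$$S_\chi\ge1,\qquad J_\chi S_\chi\le C. \tag{9}$$

**Flow coordinates.** Choose $\theta\in\Theta$ and an index $i$ with $|\theta_i^\chi(0)|=S_\chi$. Put
$$\Phi(b,t)=\varphi_\theta^t(\chi(b)),\qquad b\in\mathbb D(4),\quad|t|<4\tau.$$
Since $4\tau R=\mu'/2$, this map is holomorphic, with values in $U_{3\mu'/4}\times\mathbb C$. The derivatives of $\theta$ are bounded by $C$ on that set.

Let $G$ be the matrix $D_b\Phi$ with its $i$-th column replaced by $\partial_t\Phi$. Then $G=D_b\Phi\,K(b)$, where $K(b)$ is the identity matrix with its $i$-th column replaced by $\theta^\chi(b)$. Therefore
$$\det G=\det D\varphi_\theta^t\cdot\det D\chi\cdot\theta_i^\chi.$$
Use Liouville's formula and (8) for this determinant, and Cauchy's estimates for the entries of $G$. On $\mathbb D(3)\times\{|t|<3\tau\}$ they give
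$$C^{-1}J_\chi S_\chi\le|\det G|\le CJ_\chi S_\chi,\qquad\|G^{-1}\|\le C/J_\chi. \tag{10}$$

For $w\in\Theta$, write $g_w=G^{-1}(w\circ\Phi)$. Let $\mathcal P$ consist of the functions $g_{w,i}$ and $t\,g_{w,j}$, for $w\in\Theta$ and $j\ne i$. Define $m$ and $m_I$ as in Lemma 10. Since $g_{\theta,i}\equiv1$, we have $m\ge1$.

For $a\in[-1,1]^\nu$ and $0<s\le\tau$, define a new cell by
$$\chi_{a,s}(z)=\Phi(b,t),\qquad b=a+\rho(z-z_ie_i),\quad t=s(1+\rho z_i).$$
Increasing $s$ both moves and lengthens this cell along $\theta$. The formula makes sense for all $z\in\mathbb D(N)$, and the chain rule gives
$$\det D\chi_{a,s}(z)=\rho^\nu s\det G(b,t),\qquad\rho s\,|w^{\chi_{a,s}}(z)|\le2m(b,t),\qquad\rho s\,S_{\chi_{a,s}}=m(a,s), \tag{11}$$
where $w\in\Theta$.

**Stopping rule.** Let $s_j=\tau(1+N^{-2})^{-j}$ and $I_j=[s_j/2,s_j]$. Let $j_0\ge1$ be the first index with $s_{j_0}\le\rho/S_\chi$, and put $t_0=s_{j_0}/2$. Call $a$ *admissible* if (7) holds for each of $I_0,\dots,I_{j_0}$.

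For admissible $a$, let $j_*$ be the largest $j\le j_0$ with $m_{I_j}(a)\ge P$. Set $j_*=0$ if there is none. Let $t_1$ be the smallest maximizer of $m(a,\cdot)$ on $I_{j_*}$. These choices involve only known fields, so they cost no queries.

**Algorithm 1 (Tracking).**

- **Step 0.** Let $E$ be the closed ball of radius $R$ about $0$ in $V$.
- **Step 1 (new pass).** Form $\Theta$. If some $\theta'\in\Theta$ has $\|\theta'\|_V>R$, cut $E$ with $\{w:\langle\theta',w-\theta'\rangle_V\le0\}$ and begin a new pass. Otherwise set $\chi(z)=(x^0,0)+r\rho z$.
- **Step 2.** If $\chi([-1,1]^\nu)$ misses $Q\times\mathbb R$, go to Step 1. If the clock of $\chi(0)$ is at least $T+1$, query one sample $\chi(Z)$: return it if it belongs to $\mathcal G$, and go to Step 1 if not.
- **Step 3 (new round).** Form the flow coordinates of $\chi$, and draw $a$ with density $\omega$. If $a$ is not admissible, go to Step 1. Otherwise set $s=t_0$.
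- **Step 4.** While $s<t_1$, do the following. Put $s'=\min\{(1+\delta)s,t_1\}$ and $\sigma(z)=(s'-s)(1+\rho z_i)$. Let
 $$\Gamma(w)=\mathbb P\big(\varphi_w^{\sigma(Z)}(\chi_{a,s}(Z))\in\mathcal G\big).$$
 Estimate $F(\chi_{a,s})$ and each $\Gamma(w)$, $w\in\Theta$, from $\lceil N/\xi^2\rceil$ fresh samples. Call the first estimate $\hat F$. Let $\hat\Gamma$ be the affine function on $V$ that interpolates the others.
 - If $\hat\Gamma(\theta)<\hat F-\delta N^{-3}$, cut $E$ with $\{w:\hat\Gamma(w)\ge\hat\Gamma(\theta)\}$ and go to Step 1. No cut is made if $\hat\Gamma$ is constant.
 - Otherwise set $s=s'$.
- **Step 5.** Set $\chi=\chi_{a,t_1}$ and go to Step 2.

The algorithm gives up after $8(K_0+1)$ passes, where $K_0=\lceil8d(d+1)(3N+\ln R)\rceil$.

The initial cell is regular. Indeed, it is affine, $S_\chi\ge1/(r\rho)$, and $|w^\chi-w^\chi(0)|\le C$ for $w\in\Theta$.

### 4.3 Convergence Analysis

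The following proposition describes one round.

**Proposition 11.** *Let $\chi$ be a regular cell entering Step 3. Write $J=J_\chi$ and $S=S_\chi$.*

*(a) $\mathbb E_aF(\chi_{a,t_0})\ge F(\chi)-C\rho$.*

*(b) If $J\ge e^{-N/2}$, then $a$ is admissible with probability at least $1-CN^{-2}$, and Step 4 has at most $CN/\delta$ iterations.*

*(c) If $a$ is admissible, then $s\,|w^{\chi_{a,s}}|\le CP/\rho$ on $\mathbb D(4)$, for all $s\in[t_0,t_1]$ and $w\in\Theta$.*

*(d) If $a$ is admissible, then $\chi^+=\chi_{a,t_1}$ is regular, and*
$$J_{\chi^+}\ge\rho^{\nu+2}J,\qquad J_{\chi^+}S_{\chi^+}\ge\rho^\nu JS.$$
*Moreover, either $t_1\ge\tau/2$ or $J_{\chi^+}S_{\chi^+}\ge NJS$.*

*Proof.* (a) Let $\psi^t$ be the flow of $\theta^\chi$. For $b\in\mathbb D(3)$ and $|t|\le\rho/S$, (8) gives
$$|\psi^t(b)-b|\le2\rho,\qquad\Phi(b,t)=\chi(\psi^t(b)). \tag{12}$$
Fix $z\in[-1,1]^\nu$. Since $2t_0\le\rho/S$, we can write $\chi_{a,t_0}(z)=\chi(a+H_z(a))$. Here $H_z$ is real holomorphic on $\mathbb D(2)$ and $|H_z|\le3\rho$. Apply Lemma 9 in the variable $a$, with $X=\chi^{-1}(\mathcal G)\cap\mathbb R^\nu$, and average over $z$.

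(b) By (10), the functions in $\mathcal P$ are bounded by $C/J\le e^N$. There are at most $\nu(d+1)\le e^N$ of them. By (9), $S\le e^N$. Hence $\ln(\tau/t_0)\le CN$ and $j_0\le CN^3$. The first bound counts the iterations. The second, with Lemma 10 and a union bound, gives the probability.

(c) For $t\in I_{j_0}$, (12) gives
$$g_w(a,t)=K(a)^{-1}\,(D\psi^t(a))^{-1}\,w^\chi(\psi^t(a)).$$
By Cauchy's estimates, $D\psi^t(a)$ is within $C\rho$ of the identity. Together with (8), this yields $|g_{w,i}|\le C$ and $|g_{w,j}|\le CS$ for $j\neq i$. Since $tS\le\rho$, we obtain $m_{I_{j_0}}(a)\le C<P$. In particular $j_*<j_0$.

For $j>j_*$ we have $m_{I_j}(a)<P$ by definition. The interval $I_{j_*}$ lies within distance $s_{j_*+1}N^{-2}$ of $I_{j_*+1}$, so (7) gives $m_{I_{j_*}}(a)\le C_0P$. Every $s\in[t_0,t_1]$ lies in some $I_j$ with $j_*\le j\le j_0$. The claim now follows from (7) and (11).

(d) By the choice of $t_1$, we have $m_{I_{j_*}}(a)=m(a,t_1)$. Hence (7), (10) and (11) give, on the large polydisc $\mathbb D(N)$,
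$$|w^{\chi^+}|\le2C_0S_{\chi^+}\quad(w\in\Theta),\qquad|\det D\chi^+|\le CJ_{\chi^+}.$$
By Cauchy's estimates, these functions vary on $\mathbb D(4)$ by at most $CS_{\chi^+}/N$ and $CJ_{\chi^+}/N$, respectively. Also $|\chi^+-\chi^+(0)|\le C\rho\le N^{-11}$ there. Thus $\chi^+$ is regular.

Since $t_1\ge t_0\ge\rho/(4S)$, (10) and (11) give
$$J_{\chi^+}\ge C^{-1}\rho^{\nu+1}J,\qquad J_{\chi^+}S_{\chi^+}\ge C^{-1}\rho^{\nu-1}\,m(a,t_1)\,JS.$$
As $m\ge1$, the two displayed claims follow. If $t_1<\tau/2$, then $j_*>0$, so $m(a,t_1)\ge P=\rho^{-\nu}$. The flux then grows by a factor of at least $1/(C\rho)\ge N$. ∎

Thus a round that advances the clock only slightly must increase the flux. This limits the length of a pass.

**Corollary 12.** *Every pass has at most $CL$ rounds. Every cell entering Step 3 satisfies $J_\chi\ge e^{-N/2}$.*

*Proof.* Suppose a cell enters Step 3 after $n_1$ rounds with $t_1\ge\tau/2$ and $n_2$ other rounds, where $n_1+n_2\le N$. By (8), each round changes the clock of the centre by at least $t_1-N^{-11}$. Hence $n_1\tau/2-N^{-10}<T+1$, so $n_1\le CL$.

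The initial flux is at least $(r\rho)^\nu$. By (9) and Proposition 11(d),
$$C\ge(r\rho)^\nu\rho^{\nu n_1}N^{n_2}.$$
Since $\rho=N^{-12}$, it follows that $n_2\le CL$. For large $L$ these bounds give $n_1+n_2<N$, so they hold throughout the pass. Finally,
$$J_\chi\ge(r\rho)^\nu\rho^{CL}\ge e^{-CL\ln N}\ge e^{-N/2}.\qquad∎$$

We next show that the cuts are valid. Take $w^\circ$ from Lemma 8. Let $\mathcal W$ be the closed ball of radius $e^{-3N}$ about $w^\circ$ in $V$.

**Proposition 13.** *Assume (5) and $\mathcal W\subset E$. Consider an iteration of Step 4 in which all estimates have error at most $\xi$.*

*(a) If $\hat\Gamma(\theta)\ge\hat F-\delta N^{-3}$, then $F(\chi_{a,s'})\ge F(\chi_{a,s})-2\delta N^{-3}$.*

*(b) Otherwise, $\hat\Gamma(w)>\hat\Gamma(\theta)$ for every $w\in\mathcal W$.*

*Proof.* Write $\zeta=\chi_{a,s}$. Since $\varphi_\theta^{\sigma(z)}(\zeta(z))=\chi_{a,s'}(z)$, we have $\Gamma(\theta)=F(\chi_{a,s'})$. This proves (a).

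For (b), let $w\in\mathcal W$. As $w\in E$, it is an affine combination of $\Theta$ whose coefficients have absolute sum at most $1+4d^{3/2}\le5d^2$. Proposition 11(c) gives $s|w^\zeta|\le\Lambda/2$ on $\mathbb D(4)$.

Moreover, $|v-w|\le2e^{-3N}$ on $U_{\mu'}$. By (10) and Corollary 12,
$$s\,|v^\zeta-w^\zeta|\le\frac{Ce^{-3N}}{\rho J_\chi}\le e^{-N}\quad\text{on }\mathbb D(4). \tag{13}$$
Consequently $s|u^\zeta|\le\Lambda$ for every $u\in\Theta\cup\{v\}$.

For such $u$, follow the flow of $u^\zeta$ for time $\sigma(z)$ from $z\in\mathbb D(2)$. Since $|\sigma(z)|\le2\delta s$, the displacement $H_u(z)$ has modulus at most $2\delta\Lambda$. By Cauchy's estimates,
$$|H_u(z)-\sigma(z)u^\zeta(z)|\le C\delta^2\Lambda^2.$$
Apply Lemma 9 with $X=\zeta^{-1}(\mathcal G)\cap\mathbb R^\nu$. The function $A(u)=F(\zeta)+\mathcal L(\sigma u^\zeta)$ is affine in $u$, and
$$|\Gamma(u)-A(u)|\le C\delta^2\Lambda^2,\qquad u\in\Theta\cup\{v\}.$$
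Affine interpolation from $\Theta$ and (13) now give
$$|\hat\Gamma(w)-A(w)|\le5d^2(\xi+C\delta^2\Lambda^2),\qquad|A(w)-A(v)|\le C\delta e^{-N}.$$

Finally, $\sigma(Z)\ge0$, so (5) implies $\Gamma(v)\ge F(\zeta)$. Combining these estimates with (6),
$$\hat\Gamma(w)\ge F(\zeta)-C\delta N^{-4}>F(\zeta)+\xi-\delta N^{-3}>\hat\Gamma(\theta).\qquad∎$$

### 4.4 Complexity Analysis

**Theorem 14.** *For any Borel set $\mathcal G\subset Q\times\mathbb R$, Algorithm 1 makes at most $CL^{cn}$ membership queries, where $c$ is absolute. Any point it returns lies in $\mathcal G$ and has clock at least $T$. Under the assumptions of the tracking problem, it returns a point with probability at least $2/3$.*

*Proof.* Corollary 12 and Proposition 11(b) do not depend on $\mathcal G$. They bound the number of estimates by
$$8(K_0+1)\cdot CL\cdot(CN/\delta)\cdot(d+2).$$
For large $N$ we have $d\le N^{2n}$. By (6), this number and $N/\xi^2$ are both $N^{\mathcal O(n)}$, with an absolute implied constant. This proves the query bound. The claim about the output follows from Step 2 and (8).

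By Hoeffding's inequality, each estimate has error above $\xi$ with conditional probability at most $2e^{-2N}$. Consider the modified process in which any such estimate is replaced by the exact value. It agrees with the algorithm with probability at least $11/12$, and we analyze this process.

Initially $\mathcal W\subset E$. Cuts in Step 1 preserve this inclusion, because $\mathcal W$ lies in the ball of radius $R$. Cuts in Step 4 preserve it by Proposition 13(b). Every cutting hyperplane passes through a point of $\Theta$. Comparing volumes by (F2), there are at most $K_0$ cuts.

Call a pass *productive* if it makes a cut or returns a point. Condition on the history before a pass that does not cut in Step 1. Define a score $Y$ as follows:

- $Y=1$ once the pass has made a cut;
- $Y=0$ once it has drawn an inadmissible $a$;
- otherwise, $Y=F(\chi)$ for the current cell.

Initially $Y=1$. By Propositions 11(a), 11(b) and 13(a), one round lowers the conditional expectation of $Y$ by at most
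$$C\rho+CN^{-2}+(CN/\delta)\cdot2\delta N^{-3}\le CN^{-2}.$$
There are at most $N$ rounds, so the final score has expectation at least $1-C/N\ge1/2$.

A cell that misses $Q\times\mathbb R$ has score zero, and the final sample in Step 2 succeeds with probability $F(\chi)$. Hence the expected final score is the probability that the pass is productive.

The process returns a point within $K_0+1$ productive passes. Without the cap on passes, it would therefore use at most $2(K_0+1)$ passes on average. By Markov's inequality, it returns within the cap with probability at least $3/4$. Subtracting $1/12$ completes the proof. ∎

We can now prove the main result. The hypothesis $h\ge0$ only normalizes a known lower bound.

**Theorem 15.** *Let $h:\mathbb R^n\to[0,+\infty]$ be Borel, with $\operatorname{dom}h\subset Q$, and $\kappa$-quasar-convex along some $v\in\mathcal A(\mu,M)$. Assume that $h\le B$ on $\mathbb B(x^0,r)$, where $0<r\le1$. Let $0<\varepsilon\le B$ and $0<p\le1/2$.*

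*There is a randomized algorithm which, given only $n,\mu,M,\kappa,B,x^0,r,\varepsilon,p$, returns a point $x$ with $h(x)\le h^*+\varepsilon$ with probability at least $1-p$. It uses at most*
$$C\Big(2+\frac1\kappa\ln\frac{2eB}\varepsilon+\ln\frac1r\Big)^{cn}\ln\frac1p$$
*evaluations of $h$, where $c$ is absolute and $C$ depends only on $n,\mu,M$.*

*Proof.* Put $T=\kappa^{-1}\ln(2eB/\varepsilon)$ and $L=2+T+\ln(1/r)$. Increasing $L$ to the constant required in this section only changes $C$. For $y\in[0,B]$, define
$$\mathcal G_y=\{(x,t):h(x)\le y+Be^{1-\kappa t}\}.$$
A membership query costs one evaluation, and $\mathcal G_y$ contains $\mathbb B(x^0,r)\times[-r,r]$. A point of $\mathcal G_y$ with clock at least $T$ satisfies $h(x)\le y+\varepsilon/2$. If $y\ge h^*$, then (4) implies
$$h(\varphi_v^s(x))-y\le e^{-\kappa s}(h(x)-y),\qquad s\ge0.$$
In that case $\mathcal G_y$ satisfies (5).

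We bisect, starting from $[y_-,y_+]=[0,B]$ and the stored point $x^0$. There are $k=\lceil\log_2(2B/\varepsilon)\rceil\le2L$ stages. At each stage, run Algorithm 1 independently $\lceil\ln(k/p)\rceil$ times on $\mathcal G_y$, where $y$ is the midpoint. If some run returns a point $(x,t)$, store $x$ and set $y_+=y$. Otherwise set $y_-=y$.

The stored point always satisfies $h\le y_++\varepsilon/2$. By Theorem 14 and a union bound, $y_-\le h^*$ throughout with probability at least $1-p$. At the end $y_+-y_-\le\varepsilon/2$, so the stored point solves (1). The factor $k\lceil\ln(k/p)\rceil$ is absorbed by enlarging $c$ and $C$. ∎

## 5 A Lower Bound Without Analyticity

Theorem 15 fails if the analytic bound on the field is replaced by a bound on finitely many derivatives.

**Theorem 16.** *For every integer $\ell\ge1$ there are constants $C_\ell,r_\ell>0$ with the following property. Let $\varepsilon=1/k$, where $k\ge5$ is an integer, and consider any randomized algorithm making fewer than $k$ evaluations. Then there is an lsc function $h:\mathbb R^2\to[0,+\infty]$ with domain in $Q$ such that:*

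*(a) $h\le1$ on $\mathbb B((\frac34,0),r_\ell)$;*

*(b) $h$ is $1$-quasar-convex along a $C^\infty$ field whose $C^\ell(Q)$ norm is at most $C_\ell$;*

*(c) the algorithm solves (1) with probability at most $C_\ell\,\varepsilon$.*

*Proof.* Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $]-\infty,0]$ and $1$ on $[1,\infty[$. Put $\lambda=2\ell+4$ and $u_j=2\varepsilon-j\varepsilon^2$, so that $u_k=\varepsilon$. Let $X_1,\dots,X_k$ be independent and uniform on $[0,1]$, and set
$$f(u)=\varepsilon^{2\ell+2}\sum_{j=1}^kX_j\,\psi\Big(\frac{u_{j-1}-u}{\varepsilon^2}\Big).$$
The transition intervals have disjoint interiors. Hence the derivatives of $f$ up to order $\ell+1$ are bounded independently of $\varepsilon$.

Define $h(u,y)=u$ if $0\le u\le1$ and $|y-f(u)|\le u^\lambda$, and $h=+\infty$ otherwise. Then $h$ is lsc, $h^*=0$, and (a) holds with $r_\ell=2^{-\lambda}$. Along the field
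$$v(u,y)=\big(-u,\ -\lambda(y-f(u))-uf'(u)\big),$$
the quantities $u$ and $y-f(u)$ are multiplied by $e^{-t}$ and $e^{-\lambda t}$, respectively. This proves (b).

Count the output as one more query, so that there are at most $k$ queries. Consider a modified oracle that answers the $j$-th query $(u,y)$ by $+\infty$ if $u\le u_j$, and truthfully otherwise. Its $j$-th answer uses only $X_1,\dots,X_j$. The $j$-th query therefore depends only on $X_1,\dots,X_{j-1}$ and the algorithm's own randomness.

Suppose this query has $u\le u_j$, and condition on the algorithm's randomness and on all $X_i$ with $i\ne j$. Then $f(u)$ is uniform on an interval of length $\varepsilon^{2\ell+2}$. The query lies in $\operatorname{dom}h$ with probability at most
$$2(2\varepsilon)^\lambda\varepsilon^{-2\ell-2}=2^{\lambda+1}\varepsilon^2.$$

Thus, except with probability $2^{\lambda+1}\varepsilon$, all modified answers are truthful and no query with $u\le\varepsilon$ lies in $\operatorname{dom}h$. On that event the algorithm fails. Some fixed choice of $X_1,\dots,X_k$ therefore satisfies (c). ∎

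## 6 Conclusions

In fixed dimension, polylogarithmic evaluation complexity requires neither continuity nor star-shaped sublevel sets. Given the bounds listed in Theorem 15, one unknown analytic flow that decreases the optimality gap exponentially is enough. Finite smoothness of the flow suffices for the $\mathcal O(\varepsilon^{-1})$ iteration bound of PPA on lsc functions, but not for polylogarithmic evaluation complexity.

The main question left open is the dependence on $n$. The exponent $\mathcal O(n)$ comes from the dimension of $V$ and from shrinking the cell in every transverse direction at each round. We do not know whether a bound polynomial in $n$ and $\ln\varepsilon^{-1}$ holds, even for unknown affine fields.

## References

1. M. Ahookhosh, J. M. M. de Brito, A. Kabgani, F. Lara, J. Yuan, Quasar-convex optimization: fundamental properties and high-order proximal-point methods, arXiv:2604.26735 (2026).
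2. H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.* 116 (2009).
3. R. G. Bland, D. Goldfarb, M. J. Todd, The ellipsoid method: a survey, *Oper. Res.* 29 (1981).
4. P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer (1995).
5. J. M. M. de Brito, F. Lara, D. Liu, Extending linear convergence of the proximal point algorithm: the quasar-convex case, arXiv:2509.04375 (2025).
6. A. A. Farzin, Y.-M. Pun, P. Braun, I. Shames, Minimisation of quasar-convex functions using random zeroth-order oracles, arXiv:2505.02281 (2025).
7. I. Fatkhullin, N. He, Y. Hu, Stochastic optimization under hidden convexity, arXiv:2401.00108.
8. M. Hardt, T. Ma, B. Recht, Gradient descent learns linear dynamical systems, *J. Mach. Learn. Res.* 19 (2018).
9. O. Hinder, A. Sidford, N. S. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, *COLT* (2020).
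10. A. Kabgani, F. Lara, M. Ahookhosh, Robust learning meets quasar-convex optimization: inexact high-order proximal-point methods, arXiv:2605.08474 (2026).
11. J. C. H. Lee, P. Valiant, Optimizing star-convex functions, *FOCS* (2016), arXiv:1511.04466.
12. A. Nagel, E. M. Stein, S. Wainger, Balls and metrics defined by vector fields I: basic properties, *Acta Math.* 155 (1985).
13. C. H. Papadimitriou, T. Roughgarden, Computing correlated equilibria in multi-player games, *J. ACM* 55 (2008).
14. L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM (2013).
15. B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm, Expected variational inequalities, *ICML* (2025).
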